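# The sharp additive cost of Transposition for the online list update problem with i.i.d. accesses

Claude

*Autonomous unpublished manuscript*

## Abstract

In the stochastic list update problem, records are requested i.i.d. from an unknown distribution $p$, and a request costs the current position of its record. The Transposition rule moves the requested record forward by one place. Indyk, Quaye, Rubinfeld and Silwal proved that its stationary cost is $(1+o(1))\mathrm{OPT}$ for Zipfian $p$ with exponent $0<\alpha\le2$. Coester then proved the bound $\mathrm{OPT}+1$ for all $p$.

We determine the best additive constant. The stationary cost is less than $\mathrm{OPT}+1/2$ for every distribution, and it equals $\mathrm{OPT}+1/2-o(1)$ for Zipfian distributions with $0<\alpha\le1$. The upper bound comes from a positive semidefinite kernel. We also show that the bound $\mathrm{OPT}+1/2$ holds after polynomially many requests, for every distribution and every initial list.

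**Keywords:** list update, Transposition, online algorithms, positive semidefinite kernels

## 1. Introduction

In the list update problem, $n$ records are stored in a list that is searched from the front. An algorithm may reorder the list between requests in order to shorten later searches. We consider the stochastic version, introduced by McCabe (1965), in which the requests are independent samples from an unknown distribution $p$. The benchmark $\mathrm{OPT}(p)$ is the expected cost of a request when the records are sorted by decreasing probability.

Two rules that need no memory have received most of the attention. Move-to-Front (MTF) brings the requested record to the head of the list, and Transposition exchanges it with its predecessor. Rivest (1976) proved that the stationary cost of Transposition never exceeds that of MTF. Indyk et al. (2025) proved that Transposition has competitive ratio $1+o(1)$ under the distribution Zipf($\alpha$), given by $p_i\propto i^{-\alpha}$, for $0<\alpha\le2$. Coester (2026) strengthened this to the bound $\mathrm{OPT}(p)+1$ for all $p$, which is the best previous stationary bound we know of.

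Our main result replaces this additive term by the optimal one.

**Theorem 1.1** *For every distribution $p$ on $n$ records,*
$$\mathrm{Cost}(\mathrm{Transposition},p)\le \mathrm{OPT}(p)+\frac12-\frac{2}{27n}.$$

The constant $1/2$ cannot be lowered. It is approached by distributions in the family studied by Indyk et al.

**Theorem 1.2** *Fix $\alpha>0$, let $p$ be Zipf($\alpha$), and let $n\to\infty$. Then*
$$\mathrm{Cost}(\mathrm{Transposition},p)-\mathrm{OPT}(p)=\begin{cases}\frac12-o(1)&\text{if }\alpha\le1,\\ \Theta(1)&\text{if }\alpha>1.\end{cases}$$

Dividing by $\mathrm{OPT}(p)$ determines the $o(1)$ term in their theorem, with its leading constant when $\alpha\le1$.

| Exponent | Competitive ratio minus one |
|---|---|
| $0<\alpha<1$ | $(1+o(1))\,\frac{2-\alpha}{2(1-\alpha)n}$ |
| $\alpha=1$ | $(1+o(1))\,\frac{\log n}{2n}$ |
| $1<\alpha<2$ | $\Theta(n^{\alpha-2})$ |
| $\alpha=2$ | $\Theta(1/\log n)$ |
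| $\alpha>2$ | $\Theta(1)$ |

When some probabilities are tiny, Transposition can take arbitrarily long to become stationary. Mizgerd (2026) showed that its expected cost is nevertheless at most $\mathrm{OPT}(p)+1250$ after $n^{29}$ requests. We obtain the optimal constant in this setting as well.

**Theorem 1.3** *There is an absolute constant $C$ such that the following holds for every distribution $p$, every initial list and every $t\ge Cn^{27}$. After Transposition has served $t$ requests, the expected cost of the next request is at most $\mathrm{OPT}(p)+1/2$.*

The proofs of Theorems 1.1 and 1.2 are self-contained. Theorem 1.3 also uses the spectral gap theorem of Greaves and Zhu (2026).

## 2. Preliminaries and Cost Model

We number the records so that $p_1\ge\dots\ge p_n$. For a list $\pi$, let $\pi(i)$ be the position of record $i$. Let $\sigma_k=\pi^{-1}(k)$ be the record in position $k$, and call $w_k=p_{\sigma_k}$ its *weight*. We write $\pi^{kl}$ for the list obtained by exchanging the records in positions $k$ and $l$. Logarithms are natural, $x_+=\max(x,0)$, and $d_{\mathrm{TV}}$ is total variation distance.

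**Cost Model.** The expected cost of a request to the list $\pi$ is $\mathrm{Cost}(\pi)=\sum_k kw_k$, and $\mathrm{OPT}(p)=\sum_i ip_i$. Their difference is the *excess*
$$\mathrm{Exc}(\pi):=\mathrm{Cost}(\pi)-\mathrm{OPT}(p)=\sum_{k<l}(w_l-w_k)_+ .\tag{1}$$
To see the last equality, sort the list by adjacent exchanges. Each inverted pair is exchanged once, and the exchange saves the difference of the two weights (Coester, 2026, Lemma 7). Note that $0\le\mathrm{Exc}\le n$.

Records of probability zero eventually settle at the end of the list, so in stationary statements we assume $p_n>0$. Transposition is then an irreducible Markov chain. Its transition matrix $P$ moves from $\pi$ to $\pi^{r,r+1}$ with probability $w_{r+1}$. It satisfies detailed balance with respect to
$$Q(\pi)\propto\prod_{k=1}^n w_k^{-k},\tag{2}$$
so $Q$ is its stationary distribution (Rivest, 1976). We define $\mathrm{Cost}(\mathrm{Transposition},p)=\mathbb E_Q\,\mathrm{Cost}(\pi)$. The competitive ratio is this quantity divided by $\mathrm{OPT}(p)$. Expectations are under $Q$ unless stated otherwise.

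Formula (2) makes sense for arbitrary positive weights and is unchanged when they are rescaled. If we fix the records outside an interval of positions, the order inside the interval again has a law of the form (2).

**Zipfian Access Distribution.** For Zipf($\alpha$) we have $\mathrm{OPT}=\sum_{i\le n} i^{1-\alpha}/\sum_{i\le n} i^{-\alpha}$. This is asymptotic to $\frac{1-\alpha}{2-\alpha}n$ for $\alpha<1$ and to $n/\log n$ for $\alpha=1$. In the last three rows of the table it has order $n^{2-\alpha}$, $\log n$ and $1$, respectively.

**Other related works.** Anderson et al. (1982) refuted Rivest's conjecture that Transposition is exactly optimal among memoryless rules. Gamarnik and Momčilović (2005) proved that it has optimal logarithmic tail asymptotics for power law and geometric distributions. Our proof of Theorem 1.3 follows the strategy of Mizgerd (2026), which is related to the local stationarity framework of Liu et al. (2024). From Mizgerd we take the perturbation of $p$ and the method of bounding a Dirichlet form by the distance between the laws at nearby times. Lemmas 7 and 8 below allow this strategy to be carried out with no loss in the constant.

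## 3. Theoretical Analysis

This section explains the arguments and states the lemmas. Complete proofs are in Appendix A.

### 3.1. Proof Overview and Intuition

As in Rivest (1976) and Indyk et al. (2025), we begin with the effect of exchanging two records. It can be read off from (2).

**Lemma 1** *For $k<l$ we have $Q(\pi^{kl})=(w_l/w_k)^{l-k}\,Q(\pi)$.*

**How the earlier bounds are proved.** Rivest uses only that the exponent $l-k$ is at least one. Indyk et al. use a charging argument to exploit larger exponents. Coester assigns each inversion to its lighter record $j$, and proves by a combinatorial injection that record $j$ receives at most $p_j$ in expectation. That inequality is asymptotically tight for individual records, so its constant cannot be improved uniformly.

**Our Proof Intuition.** We keep the exponent exactly and treat all pairs together. Substituting $\pi\mapsto\pi^{kl}$ and applying Lemma 1 gives
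$$\mathbb E\,(w_l-w_k)_+=\mathbb E\left[(w_k-w_l)_+\left(\frac{w_l}{w_k}\right)^{l-k}\right].\tag{3}$$
Summing over pairs, we obtain
$$\mathbb E\,\mathrm{Exc}=\mathbb E\,\Psi(w),\qquad\text{where}\quad \Psi(w):=\sum_{k<l}(w_k-w_l)_+\left(\frac{w_l}{w_k}\right)^{l-k}.\tag{4}$$
The excess of a single list can be of order $n$. In contrast, we will show that $\Psi(w)<1/2$ for *every* list, so no further information about $Q$ is needed.

The constant is suggested by the weights $w_k\propto e^{-gk}$ with $g$ small. Position $k$ then contributes about $w_k\int_0^\infty gb\,e^{-gb^2}\,db=w_k/2$ to $\Psi$. To show that no sequence does worse, we write $\sum_kw_k-2\Psi(w)$ as the sum of the entries of a positive semidefinite matrix. Certificates of this kind are familiar from the linear programming bounds of Delsarte (1973).

### 3.2. Setup of the Proof

Each theorem uses one additional definition.

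- For Theorem 1.1, define a symmetric kernel $K$ on $(0,\infty)\times\mathbb Z$ by
$$K\big((x,k),(y,l)\big)=\begin{cases}\min(x,y)&\text{if }k=l,\\ -(x-y)_+\,(y/x)^{l-k}&\text{if }k<l,\\ -(y-x)_+\,(x/y)^{k-l}&\text{if }k>l.\end{cases}$$

- For Theorem 1.2, let $\xi_k=\log(\sigma_k/k)$ measure the displacement of the record in position $k$. In statements about Zipf($\alpha$), implied constants may depend on $\alpha$ but not on $n$.

- For Theorem 1.3, we use the Dirichlet form of Transposition,
$$\mathcal E(f)=\frac12\sum_\pi Q(\pi)\sum_{r=1}^{n-1}w_{r+1}\big(f(\pi^{r,r+1})-f(\pi)\big)^2 .$$

### 3.3. Sketch of Main Analysis

**The upper bound.** A Fourier transform in the position variable turns $K$ into the classical Cauchy kernel $1/(u+\bar v)$ on the right half-plane. This gives the central lemma and, from it, the bound on $\Psi$.

**Lemma 2** *The kernel $K$ is positive semidefinite.*

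**Lemma 3** *For all positive reals $w_1,\dots,w_n$,*
$$\Psi(w)\le\frac12\sum_{k=1}^nw_k-\frac{2}{27}w_1 .$$

**The lower bound.** Under Zipf($\alpha$), position $k$ contributes about $\frac\alpha2kp_k\xi_k^2$ to the excess. The next lemma controls the error of this quadratic approximation.

**Lemma 4** *Under Zipf($\alpha$), we have $\mathbb E|\xi_k|^r=O(k^{-0.4r})$ for $r\in\{1,2,3\}$ and all $k\le n$.*

Lemma 1 also shows that nearby records are only slightly biased towards the correct order. Their ranks must therefore fluctuate considerably in order to increase along the list on average.

**Lemma 5** *Let $L=\lceil m^{3/4}\rceil$ and $I=\{m,\dots,m+L-1\}$. Under Zipf($\alpha$), as $m\to\infty$ and uniformly over $n\ge m+2L$,*
$$\sum_{k\in I}\mathbb E\,\xi_k^2\ge(1-o(1))\frac{L}{\alpha m}.$$

**Polynomially many requests.** Consider the chain on orders of $m$ records with positive weights that picks $r\in\{1,\dots,m-1\}$ uniformly and exchanges positions $r,r+1$ with probability $w_{r+1}/(w_r+w_{r+1})$. It is reversible with respect to (2). Greaves and Zhu (2026, Corollary 1.2) prove, for a class of chains containing this one, that the spectral gap is at least $(1-\cos(\pi/m))/(m-1)$. We use this in the following form.

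**Lemma 6** *Consider $m$ records with positive weights, at most one of which is less than $\tau$. Then $\mathrm{Var}_Q(f)\le(m^2/\tau)\,\mathcal E(f)$ for every $f$.*

We apply this to windows of the list that contain at most one record of small weight. As a result, the relative order of such records never has to reach equilibrium.

**Lemma 7** *Let $\nu$ be a distribution on lists, let $\tau>0$, and put $\delta=2n^2\mathcal E(\sqrt{\nu/Q})/\tau$. Then*
$$\mathbb E_\nu\,\mathrm{Exc}\le\frac12-\frac2{27n}+n\sqrt\delta+5n^2\tau+2n^2\delta .$$

To bound the Dirichlet form at a prescribed time, we show that one more request barely changes the law of the list.

**Lemma 8** *Let $\nu_t$ be the law of the list after $t\ge1$ requests, from any initial list. Then $d_{\mathrm{TV}}(\nu_t,\nu_{t+1})=O(n^2/\sqrt t)$, with an absolute implied constant.*

**Putting everything together.** Theorem 1.1 follows from (4) and Lemma 3. Lemmas 4 and 5 show that each interval $I$ contributes at least $(\frac12-o(1))\sum_{k\in I}p_k$ to the excess, and summing over intervals gives Theorem 1.2. For Theorem 1.3, Lemma 8 makes the error terms of Lemma 7 smaller than the slack $2/(27n)$.

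We leave two questions open: the order of $\frac12-\sup_p\mathbb E\,\mathrm{Exc}$ as a function of $n$, and the smallest exponent for which Theorem 1.3 holds.

## Appendix A. Omitted Proofs

**Proof of Lemma 2.** For $0<\theta<2\pi$ and $x,y>0$, put $z=e^{\mathrm i\theta}$ and
$$G_\theta(x,y)=\frac{xy(1-z)}{x-yz},\qquad u(x)=\frac{-\mathrm ie^{\mathrm i\theta/2}}{x}.$$
Then $\mathrm{Re}\,u(x)=\sin(\theta/2)/x>0$. We also have
$$u(x)+\overline{u(y)}=\mathrm ie^{-\mathrm i\theta/2}\,\frac{x-yz}{xy},\qquad 1-z=-2\mathrm ie^{\mathrm i\theta/2}\sin(\theta/2).$$
Therefore
$$G_\theta(x,y)=\frac{2\sin(\theta/2)}{u(x)+\overline{u(y)}}=2\sin(\theta/2)\int_0^\infty e^{-su(x)}\,\overline{e^{-su(y)}}\,ds.\tag{5}$$
In particular, $G_\theta(y,x)=\overline{G_\theta(x,y)}$.

We claim that
$$K\big((x,k),(y,l)\big)=\frac1{2\pi}\int_0^{2\pi}e^{\mathrm i(k-l)\theta}\,G_\theta(x,y)\,d\theta.\tag{6}$$
For $x>y$, expanding a geometric series gives
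$$G_\theta(x,y)=\frac{y(1-z)}{1-(y/x)z}=y-(x-y)\sum_{b\ge1}(y/x)^bz^b,$$
and the convergence is uniform in $\theta$. For $x=y$ we have $G_\theta(x,y)=y$. So for $x\ge y$, the right side of (6) is the coefficient of $z^{l-k}$. This coefficient is $y$ if $l=k$, is $-(x-y)(y/x)^{l-k}$ if $l>k$, and is $0$ if $l<k$. These are the values of $K$. The case $x<y$ follows by exchanging the two points and conjugating.

For finitely many points $a_j=(x_j,k_j)$ and real coefficients $c_j$, equations (5) and (6) now give
$$\sum_{j,j'}c_jc_{j'}K(a_j,a_{j'})=\frac1\pi\int_0^{2\pi}\sin(\theta/2)\int_0^\infty\Big|\sum_jc_je^{\mathrm ik_j\theta}e^{-su(x_j)}\Big|^2ds\,d\theta\ \ge0.\qquad\blacksquare$$

**Proof of Lemma 3.** Let $a_k=(w_k,k)$ for $1\le k\le n$. By the definition of $K$,
$$\sum_{k,l=1}^nK(a_k,a_l)=\sum_kw_k-2\Psi(w).$$
Lemma 2 thus gives $\Psi(w)\le\frac12\sum_kw_k$.

To gain the extra term, add the point $a_0=(3w_1,0)$. We have $K(a_0,a_0)=3w_1$, $K(a_0,a_1)=-\frac23w_1$, and $K(a_0,a_k)\le0$ for $k\ge2$. Lemma 2 with $c_0=2/9$ and $c_1=\dots=c_n=1$ yields
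$$0\le\sum_kw_k-2\Psi(w)+\frac4{27}w_1-\frac8{27}w_1.\qquad\blacksquare$$

**Proof of Lemma 4.** For positions $a<b$ and $\gamma>0$, we have
$$\Pr[\sigma_a\ge e^\gamma\sigma_b]\le e^{-\alpha\gamma(b-a)}.\tag{7}$$
Indeed, by Lemma 1, the injective map $\pi\mapsto\pi^{ab}$ multiplies the probability of every list in this event by at least $e^{\alpha\gamma(b-a)}$.

Fix an integer $d\ge1$ and let $\gamma=d/(k+2d)$.

- Suppose $\sigma_k\ge k+2d$. One of the records $1,\dots,k+d$ occupies a position $l\ge k+d$. Then $\sigma_k/\sigma_l\ge(k+2d)/(k+d)\ge e^\gamma$.
- Suppose $\sigma_k\le k-2d$. Some position $l\le k-d$ holds a record $\sigma_l\ge k-d$. Then $\sigma_l/\sigma_k\ge(k-d)/(k-2d)\ge e^\gamma$.

Summing (7) over $l$, and using $1/\gamma\le k+2$, we get
$$\Pr\big[|\sigma_k-k|\ge2d\big]\le\frac{2e^{-\alpha\gamma d}}{1-e^{-\alpha\gamma}}=O(k)\cdot\exp\left(-\frac{\alpha d^2}{k+2d}\right).$$
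For $d\ge d_0:=\lceil k^{0.6}\rceil$ we have $k\le d^{5/3}$, so this bound is $O(d^2e^{-\alpha d^{1/3}/3})$.

On the event $|\sigma_k-k|<2d_0$ we have $|\xi_k|=O(k^{-0.4})$. Since always $|\xi_k|\le|\sigma_k-k|$, the complementary event contributes at most
$$\sum_{d\ge d_0}O\big(d^5e^{-\alpha d^{1/3}/3}\big)=O(k^{-2})$$
to $\mathbb E|\xi_k|^r$. ∎

**Proof of Lemma 5.** Fix an integer $B\ge2$, on which implied constants may depend, and take $m$ large enough that $L\ge B$. Fix $0\le r<s<B$ and let $b=s-r$. For $k\in I$, define
$$A_k=\log\frac{\sigma_{k+s}}{\sigma_{k+r}}=\xi_{k+s}-\xi_{k+r}+\log\frac{k+s}{k+r}.$$
The last term is $(1+o(1))b/m$, uniformly over $k\in I$.

Exchanging positions $k+r$ and $k+s$ changes the sign of $A_k$ and multiplies $Q$ by $e^{-\alpha bA_k}$. Pairing each list with its image gives
$$\mathbb EA_k=\mathbb E\big[A_k\tanh(\alpha bA_k/2)\big]\le\frac{\alpha b}2\,\mathbb EA_k^2.\tag{8}$$

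The sum $\sum_{k\in I}(\xi_{k+s}-\xi_{k+r})$ telescopes to $2b$ terms. By Lemma 4, its expectation is $O(m^{-0.4})=o(L/m)$. Hence $\sum_{k\in I}\mathbb EA_k=(1+o(1))bL/m$. Lemma 4 also gives
$$\mathbb EA_k^2=\mathbb E(\xi_{k+s}-\xi_{k+r})^2+O(m^{-1.4}).$$
Summing (8) over $I$ therefore yields
$$\sum_{k\in I}\mathbb E(\xi_{k+s}-\xi_{k+r})^2\ge(2-o(1))\frac L{\alpha m}.$$

Now sum over the $\binom B2$ pairs $r<s$, and use $\sum_{r<s}(y_s-y_r)^2\le B\sum_ry_r^2$. Shifting $I$ by fewer than $B$ places changes $\sum_{k\in I}\mathbb E\xi_k^2$ by $O(m^{-0.8})=o(L/m)$. Thus
$$B^2\sum_{k\in I}\mathbb E\xi_k^2\ge\big(B(B-1)-o(1)\big)\frac L{\alpha m}.$$
Since $B$ is arbitrary, the lemma follows. ∎

**Proof of Lemma 6.** The case $m=1$ is trivial. For $m\ge2$, the spectral gap bound stated before the lemma, which is immediate when $m=2$, reads
$$\big(1-\cos(\pi/m)\big)\mathrm{Var}_Q(f)\le\frac12\sum_\pi Q(\pi)\sum_{r=1}^{m-1}\frac{w_{r+1}}{w_r+w_{r+1}}\big(f(\pi^{r,r+1})-f(\pi)\big)^2 .$$
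Every denominator on the right is at least $\tau$, and $1-\cos(\pi/m)\ge2/m^2$. ∎

**Proof of Lemma 7.** Call a record *light* if its weight is less than $\tau$. Let $q_1<\dots<q_s$ be the positions of the light records. Set $q_0=0$, and $q_j=n+1$ for $j>s$. For $1\le j\le\max(s,1)$, define the window
$$W_j=\{k:\ q_{j-1}<k<q_{j+1}\}.$$
Each window contains at most one light record, $W_1$ is a prefix of the list, and $\sum_j|W_j|\le2n$.

*Resampling a window.* Fix $j$. Rearranging the records inside $W_j$ does not change $W_j$, so these rearrangements partition the lists into classes. Let $\nu_j$ be the distribution that gives each class the same mass as $\nu$ and is proportional to $Q$ within each class.

Put $f=\sqrt{\nu/Q}$. On a class $\mathcal C$, the function $\sqrt{\nu_j/Q}$ equals the constant $a=\mathbb E[f^2\mid\mathcal C]^{1/2}$. With $\mu=\mathbb E[f\mid\mathcal C]\in[0,a]$, we have
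$$\mathbb E[(f-a)^2\mid\mathcal C]=2a(a-\mu)\le2(a^2-\mu^2)=2\,\mathrm{Var}(f\mid\mathcal C).$$
Apply Lemma 6 to each class and sum with weights $Q(\mathcal C)$. Each term of $\mathcal E(f)$ occurs at most once, so
$$\sum_\pi\left(\sqrt{\nu(\pi)}-\sqrt{\nu_j(\pi)}\right)^2\le\delta.$$
Cauchy–Schwarz and the inequality $\nu\le2\nu_j+2(\sqrt\nu-\sqrt{\nu_j})^2$ give, respectively,
$$d_{\mathrm{TV}}(\nu,\nu_j)\le\sqrt\delta,\qquad\mathbb E_\nu U\le2\,\mathbb E_{\nu_j}U+2\delta\quad\text{whenever }0\le U\le1.\tag{9}$$

We now split the pairs $k<l$ in (1) according to whether $l\in W_1$.

*Pairs inside $W_1$.* Their total contribution lies in $[0,n]$. Under $\nu_1$, conditioned on the class, the prefix has law (2) and total weight at most one. Theorem 1.1, whose proof below uses only Lemmas 1–3, bounds the expected contribution by $\frac12-\frac2{27n}$. By (9), the expectation under $\nu$ is at most $n\sqrt\delta$ larger.

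*The remaining pairs.* Let $U_j=\sum_{q_j<l<q_{j+1}}w_l$, which lies in $[0,1]$. The remaining pairs contribute at most
$$n\sum_{l\notin W_1}w_l\le n^2\tau+n\sum_{j=2}^sU_j.$$
Condition $Q$ on a class for $W_j$, and let $e$ be the light record in that window. If another record $i$ of the window is behind $e$, exchanging the two multiplies $Q$ by at least $p_i/p_e$. So $i$ is behind $e$ with conditional probability at most $\tau/p_i$, and the conditional expectation of $U_j$ is at most $\tau|W_j|$.

Since $|W_j|$ is constant on classes, it follows that $\mathbb E_{\nu_j}U_j\le\tau\,\mathbb E_\nu|W_j|$. By (9),
$$\sum_{j=2}^s\mathbb E_\nu U_j\le4n\tau+2n\delta.$$
The remaining pairs thus contribute at most $5n^2\tau+2n^2\delta$ in expectation. ∎

**Proof of Lemma 8.** We adapt the standard coupling of holding times for lazy chains. We may assume $t\ge24n^3$, since otherwise the claim is trivial. Put $M=\lfloor t/(24n^3)\rfloor$ and $\beta=1/(2n)$, so that $\beta<p_1$.

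Generate each request as follows. With probability $\beta$ it is a *marked* request for record 1. Otherwise it is for record $i$ with probability $(p_i-\beta\mathbf 1_{i=1})/(1-\beta)$. A marked request is *idle* if it arrives while record 1 is at the front. Idle requests do not change the list.

Delete the idle requests to obtain a reduced trajectory. Call each time of the reduced trajectory at which record 1 is at the front a *visit*. Given the reduced trajectory, the numbers $H_1,H_2,\dots$ of idle requests during successive visits are independent, with $\Pr[H_j=h]=(1-\beta)\beta^h$ for $h\ge0$.

*Many visits end by time $t$.* Let $Y$ be the number of records behind record 1. While record 1 is not at the front, $Y$ increases by one with probability $p_1$. It decreases by one with probability at most $p_1$, and cannot decrease from zero. So $Y^2$ has drift at least $p_1\ge1/n$. Since $Y^2\le n^2$, record 1 reaches the front in expected time at most $n^3$ from any list.

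By Markov's inequality, it reaches the front within $2n^3$ requests with probability at least $1/2$. The next request is then unmarked, and so ends a visit, with probability at least $1/2$. Hence each block of $3n^3$ requests ends a visit with probability at least $1/4$, whatever the past. There are at least $8M$ disjoint blocks by time $t$. By Chernoff's bound, the $M$th visit has ended by time $t$ except with probability $e^{-M/4}$.

*Inserting one idle request.* The sum $S=H_1+\dots+H_M$ is negative binomial, hence unimodal. Therefore $d_{\mathrm{TV}}(S,S+1)=\max_h\Pr[S=h]$. For $|v|\le\pi$ and an absolute constant $c>0$,
$$|\mathbb Ee^{\mathrm ivH_1}|^2=\left(1+\frac{2\beta(1-\cos v)}{(1-\beta)^2}\right)^{-1}\le e^{-c\beta v^2}.$$
Fourier inversion now gives $\max_h\Pr[S=h]=O((M\beta)^{-1/2})$.

Couple two runs so that they share the reduced trajectory and all $H_j$ with $j>M$, and so that their sums satisfy $S'=S+1$ except with probability $O((M\beta)^{-1/2})$. Suppose that $S'=S+1$ and that the first run has ended its $M$th visit by time $t$. Then the second run at time $t+1$ has the same list as the first run at time $t$. Hence
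$$d_{\mathrm{TV}}(\nu_t,\nu_{t+1})\le e^{-M/4}+O\big((M\beta)^{-1/2}\big)=O(n^2/\sqrt t).\qquad\blacksquare$$

### A.1. Proving the Main Theorems

**Proof of Theorem 1.1.** By (4) and Lemma 3,
$$\mathbb E\,\mathrm{Exc}\le\frac12-\frac2{27}\,\mathbb Ew_1.$$
Equation (3) implies $\mathbb E(w_l-w_1)_+\le\mathbb E(w_1-w_l)_+$, that is, $\mathbb Ew_l\le\mathbb Ew_1$ for every $l$. The weights sum to one, so $\mathbb Ew_1\ge1/n$. ∎

**Proof of Theorem 1.2.** The upper bounds follow from Theorem 1.1. For the lower bounds, extend $p$ to the positive reals by $p(y)=p_1y^{-\alpha}$, and define
$$D_k=\int_{\sigma_k}^k\big(p(\sigma_k)-p(y)\big)\,dy .$$
Since $p(y)$ is decreasing, $D_k\ge0$. Since $\sigma$ is a permutation, $\sum_k\int_{\sigma_k}^kp(y)\,dy=0$. Therefore
$$\sum_kD_k=\sum_kp(\sigma_k)(k-\sigma_k)=\mathrm{Exc}.$$

Substituting $y=kv$ gives $D_k=kp_k\,g(\xi_k)$, where
$$g(\xi)=\int_{e^\xi}^1\big(e^{-\alpha\xi}-v^{-\alpha}\big)\,dv.$$
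We have $g\ge0$, $g(0)=0$ and $g'(\xi)=\alpha e^{-\alpha\xi}(e^\xi-1)$. Hence there is a constant $C_\alpha$ such that
$$g(\xi)\ge\frac\alpha2\xi^2-C_\alpha|\xi|^3\qquad\text{for all real }\xi.$$
For $|\xi|\le1$ this is Taylor's theorem. For $|\xi|>1$ it follows from $g\ge0$ once $C_\alpha\ge\alpha/2$.

Let $I$ be an interval as in Lemma 5. On $I$ we have $kp_k=(1+o(1))mp_m$, so Lemmas 4 and 5 give
$$\sum_{k\in I}\mathbb ED_k\ge(1-o(1))\,mp_m\left((1-o(1))\frac L{2m}-O(Lm^{-1.2})\right)\ge\left(\frac12-o(1)\right)\sum_{k\in I}p_k .$$

Given $0<\varepsilon<1/2$, choose $m_0=m_0(\alpha,\varepsilon)$ so that the last $o(1)$ term is at most $\varepsilon$ for all $m\ge m_0$. Starting at $m_0$, lay down consecutive intervals of this form for as long as $m+2L\le n$. This leaves $O(n^{3/4})$ positions uncovered at the end of the list. As $p$ is decreasing, the corresponding $p_k$ sum to $O(n^{-1/4})$. Since every $D_k$ is nonnegative,
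$$\mathbb E\,\mathrm{Exc}\ge\left(\frac12-\varepsilon\right)\left(\sum_{k=m_0}^np_k-O(n^{-1/4})\right).$$
As $n\to\infty$, the sum on the right tends to $1$ if $\alpha\le1$, and to a positive constant if $\alpha>1$. Let $\varepsilon\to0$ in the first case, and take $\varepsilon=1/4$ in the second. ∎

**Proof of Theorem 1.3.** Let $N=\max(n,n_0)$ for a large absolute constant $n_0$. It suffices to prove the bound at $t=N^{27}$ for every initial list. The Markov property then extends it to all later times, and we may take $C=n_0^{27}$.

First replace each $p_i$ by $(1-\rho)p_i+\rho/n$, where $\rho=N^{-30}$. The first $t+1$ requests under the two distributions can be coupled to agree except with probability $(t+1)\rho\le2N^{-3}$. So both the expected cost of request $t+1$ and $\mathrm{OPT}$ change by $O(N^{-2})$. All probabilities are now at least $N^{-31}$. By (2), the smallest stationary probability satisfies $\log(1/Q_{\min})=O(N^2\log N)$.

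Let $\nu=(1-N^{-3})\nu_t+N^{-3}Q$ and $h=\nu/Q$. Then
$$N^{-3}\le h\le1/Q_{\min},\qquad \nu-\nu P=(1-N^{-3})(\nu_t-\nu_{t+1}).$$
We use, in turn, the inequality $4(\sqrt a-\sqrt b)^2\le(a-b)\log(a/b)$, reversibility, these two facts, and Lemma 8:
$$\begin{aligned}4\,\mathcal E(\sqrt h)&\le\frac12\sum_{\pi,\pi'}Q(\pi)P(\pi,\pi')\big(h(\pi)-h(\pi')\big)\log\frac{h(\pi)}{h(\pi')}\\&=\sum_\pi(\nu-\nu P)(\pi)\log h(\pi)\\&\le d_{\mathrm{TV}}(\nu_t,\nu_{t+1})\,\log\frac{N^3}{Q_{\min}}\\&=O(N^{-9.5}\log N).\end{aligned}$$

Apply Lemma 7 with $\tau=N^{-3.1}$. Then $\delta=O(N^{-4.4}\log N)$, and so
$$\mathbb E_\nu\,\mathrm{Exc}\le\frac12-\frac2{27N}+O(N^{-1.1}).$$
Passing from $\nu$ back to $\nu_t$, and then to the original distribution $p$, adds $O(N^{-2})$. All implied constants are absolute, so the resulting bound is at most $1/2$ once $n_0$ is large enough. ∎
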